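\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\lo}{\underline V}
\newcommand{\up}{\overline V}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\spn}{span}

\title{On history-based policies that adapt to model error\\ in Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate information state compresses the history of a Markov decision process (MDP) into a feature that predicts the reward and the next state up to errors $\epsilon$ and $\delta$. Let $H=1/(1-\gamma)$. The greedy policy of the resulting model loses at most $2H\hat\eta$, where the one-step error $\hat\eta$ depends on the regularity of the \emph{model's} value function. If the regularity of the \emph{true} value function is used instead, giving an error $\eta^\star$, the known bound is $2H^2\eta^\star$. For any tolerance $\tau>0$ we construct a history-based policy that is not told $\epsilon$ or $\delta$, and whose loss is at most $2H\hat\eta+\tau$ and also $O(\tau+H\eta^\star\log(2+H\eta^\star/\tau))$. We prove that the logarithm is necessary and determine its leading constant. History is necessary too: Markov policies that are nearly optimal when the model is exact lose order $H^2\eta^\star$ in the worst case.
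\end{abstract}

\section{Introduction}

Many reinforcement learning agents summarise their past with a recurrent network, and train the summary to predict rewards and next states. Patil, Mahajan and Precup~\cite{PMP} analysed such agents in MDPs using the approximate information state (AIS) of~\cite{AIS}. Their main theorem bounds the loss of the policy $\hat\pi$ that is greedy for the learnt model:
\begin{equation}\label{eq:old1}
\Delta(\hat\pi)\le 2H\hat\eta,\qquad \hat\eta=\epsilon+\gamma\delta\,\kappa(\hat V),\qquad H=\frac1{1-\gamma}.
\end{equation}
Here $\kappa(\hat V)$ measures the regularity of the model's value function composed with the memory update. It may be large or infinite for a perfectly regular MDP, for instance when the update quantises the state.

One would prefer a bound in terms of the regularity $\rho(V^\star)$ of the true optimal value function. The best such bound that we know for a planner given only the model is that of Bozkurt, Mahajan, Nayyar and Ouyang~\cite[Theorem~2]{BMNO} (see also~\cite{ZSY}). When the feature is the state, it gives
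\begin{equation}\label{eq:old2}
\Delta(\hat\pi)\le 2H^2\eta^\star,\qquad \eta^\star=\epsilon+\gamma\delta\,\rho(V^\star).
\end{equation}
Robust planning avoids the second factor of $H$~\cite{RAAM,NS}, but it needs a set known to contain the true dynamics. In our setting it must be given $\delta$, a worst-case error over all histories that training does not reveal.

In this paper we show that history can replace knowledge of $\delta$. A single policy satisfies \eqref{eq:old1} up to an arbitrarily small additive tolerance, and replaces the second factor of $H$ in \eqref{eq:old2} by a logarithm. Our lower bounds show that the logarithm and its leading constant are optimal, and that neither $\hat\pi$ nor any other Markov policy has such a guarantee.

Section~\ref{sec:back} explains by example why history helps. Section~\ref{sec:main} states the approximation bounds, and Section~\ref{sec:alg} constructs the policy. Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:related} and~\ref{sec:end} discuss related work and open questions. The proofs are in the appendix.

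\section{Background and Motivation}\label{sec:back}

Let $\M=\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be an MDP with bounded rewards, finitely many actions and discount factor $\gamma\in(0,1)$. We take $\mathcal S$ to be countable; Section~\ref{sec:comp} removes this restriction. The value of a possibly randomised and history-dependent policy $\pi$ is $V^\pi=\E^\pi\sum_{t\ge1}\gamma^{t-1}r(S_t,A_t)$, and $V^\star$ is the optimal value function.

Consider the two MDPs below. They have states $\{o,c,+,-\}$, actions \emph{safe} and \emph{risky}, and parameters $\epsilon,b>0$ and $p\in(0,1]$. The action matters only in state $c$.

\begin{center}
\begin{tabular}{lclcl}
\toprule
&\multicolumn{2}{c}{$\M_0$}&\multicolumn{2}{c}{$\M_1$}\\
&reward&next state&reward&next state\\
\midrule
$o$&$0$&$c$ with probability $1-\gamma$, otherwise $o$&$0$&$c$\\
$c$, safe&$0$&$-$&$0$&$c$\\
$c$, risky&$-b$&$+$ with probability $p$, otherwise $c$&$-b$&$c$\\
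$\pm$&$\pm\epsilon$&$\pm$&$0$&$\pm$\\
\bottomrule
\end{tabular}
\end{center}

Suppose that the model is $\M_0$ and the system is $\M_1$, with $p=1$ and $b=\gamma H\epsilon$. The true optimal value is identically zero, so $\eta^\star=\epsilon$. In the model, however, the small reward errors add up to values $\pm H\epsilon$ at the states $\pm$. The greedy policy is therefore willing to pay $b$ in order to reach $+$. It never arrives, pays at every step, and loses $\gamma H^2\epsilon$.

Always playing safe is no remedy, because this loses $\gamma H\epsilon$ when the model is exact. An agent with memory can do better: it can follow the model, keep track of what it has paid, and stop when the total becomes implausible. We will turn this observation into a rule for arbitrary models.

\section{Approximation bounds for history-based policies}\label{sec:main}

\subsection{Integral probability metrics (IPM)}

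A class $\mathfrak F$ of functions on $\mathcal S$ defines the IPM $d_{\mathfrak F}(\nu_1,\nu_2)=\sup_{f\in\mathfrak F}|\nu_1f-\nu_2f|$, where $\nu f=\int f\,d\nu$. For bounded $f$, let $\rho(f)$ be the least constant such that
\begin{equation}\label{eq:ipm}
|\nu_1f-\nu_2f|\le\rho(f)\,d_{\mathfrak F}(\nu_1,\nu_2)
\end{equation}
for all distributions at finite distance. If there is no such constant then $\rho(f)=\infty$, and any bound that contains it is read as infinite.

The quantity $\rho$ is at most the Minkowski functional used in~\cite{PMP}, so our upper bounds also hold with that functional. In particular, $\rho(f)$ is at most $\frac12\spn(f)$ for total variation (normalised as the $\ell_1$ distance), the Lipschitz constant of $f$ for the Wasserstein distance, and the RKHS norm $\|f\|_{\mathcal U}$ for maximum mean discrepancy (MMD). Adding a constant to $f$ does not change $\rho(f)$. By dominated convergence, $\rho$ is lower semicontinuous under bounded pointwise convergence.

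\subsection{Approximate information state}

Let $Z_t$ be a feature of the history, with $Z_1$ a function of $S_1$ and $Z_{t+1}=\hat f(Z_t,S_{t+1},A_t)$. Write $X_t=(S_t,Z_t)$. Let $\X$ be the countable set of pairs $(s,z)$ produced by arbitrary finite sequences of states and actions.

\begin{definition}[\cite{PMP}]
A bounded function $\hat r$ and a kernel $\hat P$ form an \emph{$(\epsilon,\delta)$-AIS approximator} for $\M$ if, for all $(s,z)\in\X$ and $a\in\mathcal A$,
\[
|r(s,a)-\hat r(z,a)|\le\epsilon,\qquad d_{\mathfrak F}\bigl(P(\cdot\mid s,a),\hat P(\cdot\mid z,a)\bigr)\le\delta .
\]
\end{definition}

For bounded $U\colon\X\to\mathbb R$, put $U_{z,a}(s')=U(s',\hat f(z,s',a))$ and
\[
\hat Q_U(z,a)=\hat r(z,a)+\gamma\sum_{s'}\hat P(s'\mid z,a)U_{z,a}(s'),\qquad
\hat TU(s,z)=\max_a\hat Q_U(z,a),\qquad
\kappa(U)=\sup_{z,a}\rho(U_{z,a}).
\]
The operator $\hat T$ is a monotone $\gamma$-contraction. Its fixed point $\hat V$ depends only on $z$, and $\hat\pi$ plays a maximiser of $\hat Q_{\hat V}(Z_t,\cdot)$. We also regard $V^\star$ as a function on $\X$. Then $\kappa(V^\star)=\rho(V^\star)$, whatever $\hat f$ is. The errors $\hat\eta$ and $\eta^\star$ are defined in \eqref{eq:old1} and \eqref{eq:old2}.

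The loss of a policy is
\[
\Delta(\pi)=\sup_{x=(s,z)\in\X}\bigl[V^\star(s)-V^\pi(x)\bigr],
\]
where $V^\pi(x)$ is the value of $\pi$ started from $X_1=x$. For $\hat\pi$ this is the worst loss over all histories, as in~\cite{PMP}. A policy with further memory may also be started after any history, and that memory is initialised when it starts. Theorem~\ref{thm:lower}(b) shows that this convention is needed.

Write $\ln_+y=\ln\max\{y,1\}$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $\tau>0$ and $\alpha\in(0,1/8]$. Let $\pi$ be the policy of Algorithm~\ref{alg}, which depends only on $\X,\hat f,\hat r,\hat P,\gamma,\mathfrak F,\tau$ and $\alpha$. For every $\M$ and $(\epsilon,\delta)$ such that $(\hat r,\hat P)$ is an $(\epsilon,\delta)$-AIS approximator for $\M$, both of the following hold:
\begin{align}
\Delta(\pi)&\le 2H\hat\eta+\tau,\label{eq:main1}\\
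\Delta(\pi)&\le(1+13\alpha)\,w^\star\ln_+\frac{w^\star}{\tau}+\frac{115}{\alpha^3}\max\{w^\star,\tau\},
\qquad\text{where } w^\star=2H\eta^\star.\label{eq:main2}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Three features of the result deserve comment. First, \eqref{eq:main1} retains \eqref{eq:old1}, including its constant, and a small $\tau$ costs only a logarithm in \eqref{eq:main2}. Second, \eqref{eq:main2} requires no regularity of $\hat f$, $\hat r$, $\hat P$ or $\hat V$. In the example of Section~\ref{sec:back} with $\tau=\epsilon$, it gives $O(\epsilon H\log H)$, whereas \eqref{eq:old1} and \eqref{eq:old2} are both at least $\gamma\epsilon H^2$. Third, the constant in the second term is large and has not been optimised. The gain over \eqref{eq:old2} is in the order of growth in $H$.

For the three standard IPMs, the bound can be written in terms of the true system.

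\begin{corollary}\label{cor}
Inequality \eqref{eq:main2} holds with $\eta^\star$ replaced by:
\begin{enumerate}
\item $\epsilon+\frac12\gamma\delta\spn(V^\star)$, for total variation;
\item $\epsilon+\gamma\delta L_r/(1-\gamma L_P)$, for the Wasserstein distance, if for every $a$ the maps $s\mapsto r(s,a)$ and $s\mapsto P(\cdot\mid s,a)$ are Lipschitz with constants $L_r$ and $L_P<1/\gamma$;
\item $\epsilon+\gamma\delta\|V^\star\|_{\mathcal U}$, for MMD.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:cor}. By comparison, the Wasserstein bound of~\cite{PMP} needs $\hat r$, $\hat P$ and $\hat f$ to be Lipschitz, and it is finite only if $\gamma L_{\hat f}L_{\hat P}<1$.

As a benchmark, we record what can be achieved when $\delta$ is known. This is a routine extension of the robust planning arguments in~\cite{RAAM,NS}.

\begin{proposition}\label{prop}
If $\delta$ is given, there is a stationary policy on the features, depending only on the model, $\mathfrak F$ and $\delta$, with $\Delta\le2H\min\{\hat\eta,\eta^\star\}$.
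\end{proposition}
The proof is in Appendix~\ref{app:cor}.

\section{Planning with history-based switching}\label{sec:alg}

The policy uses increasingly regular approximations of $\hat V$ from below and from above. The lower approximations choose the actions. The upper approximations decide when to switch.

\subsection{Choice of value approximations}

\begin{definition}
A \emph{bracket of width $w\ge0$} is a pair $(\lo,\up)$ of bounded functions on $\X$ such that
\[
\lo\le\hat T\lo,\qquad \hat T\up\le\up,\qquad \hat V-w\le\lo,\qquad \up\le\hat V+w .
\]
Let $\varphi(w)$ be the infimum of $\max\{\kappa(\lo),\kappa(\up)\}$ over these pairs.
\end{definition}
The first two conditions imply $\lo\le\hat V\le\up$. The function $\varphi$ is determined by the model, yet part~(c) below bounds it in terms of the true system.

\begin{lemma}\label{lem:bracket}
\leavevmode
\begin{enumerate}
\item[(a)] The infimum defining $\varphi(w)$ is attained.
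\item[(b)] $\varphi$ is non-increasing, $\varphi(0)=\kappa(\hat V)$, and $\varphi(w)=0$ for $w\ge H\spn(\hat r)$.
\item[(c)] If $\eta^\star<\infty$, then $(V^\star-H\eta^\star,V^\star+H\eta^\star)$ is a bracket of width $w^\star=2H\eta^\star$. Hence $\varphi(w^\star)\le\rho(V^\star)$.
\item[(d)] If $U$ is bounded and $\hat TU\le U$, then $V^\star\le U+H(\epsilon+\gamma\delta\kappa(U))$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:bracket}.

\subsection{Switching algorithm}

Set $w_0=0$ and $w_k=\tau(1+\alpha)^k$ for $k\ge1$. Let $N$ be the least $k\ge1$ with $w_k\ge H\spn(\hat r)$. For $0\le k\le N$, choose a bracket $(\lo_k,\up_k)$ of width $w_k$ that attains $\kappa_k:=\varphi(w_k)$. Thus $\lo_0=\up_0=\hat V$ and $\kappa_0\ge\dots\ge\kappa_N=0$. For $x=(s,z)$, define
\[
\mu_k(z)\in\arg\max_a\hat Q_{\lo_k}(z,a),\qquad G_k(x,a)=\up_k(x)-\hat Q_{\up_k}(z,a)\ge0 .
\]
The number $G_k(x,a)$ is the cost of action $a$ as judged by level $k$. Apart from level $0$, we use only the levels in
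\[
\K=\{k\in\{1,\dots,N\}:\kappa_k\le\kappa_0/2\}.
\]
Finally, put
\[
\lambda=\frac{72}{\alpha^2},\qquad \Lambda_k=\frac{(1+\alpha)\ln(w_k/\tau)+100\alpha^{-2}}{1-4\alpha}\quad(k\ge1).
\]

\begin{algorithm}\label{alg}
Start at level $K_1=0$, and give each $j\in\K$ a \emph{credit} of $\Lambda_jw_j$. At each time $t\ge1$:
\begin{enumerate}
\item Play $A_t=\mu_{K_t}(Z_t)$.
\item For each $j\in\K$ with $j>K_t$, subtract $g^j_t:=\gamma^{t-1}G_j(X_t,A_t)$ from the credit of $j$.
\item If none of these credits is negative, set $K_{t+1}=K_t$. Otherwise, let $K_{t+1}$ be the largest level with negative credit, and add $\lambda w_{K_{t+1}}$ to the credit of every level above $K_{t+1}$.
\end{enumerate}
\end{algorithm}

The agent acts like $\hat\pi$ until a credit runs out. The level, the credits and the time are updated recursively, so they can be appended to the feature. Rewards need not be observed.

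The analysis has two parts. The credit of the level with width close to $w^\star$ limits what can be lost before that level is reached. A supermartingale argument then shows that the agent is unlikely to move far above it.

\subsection{Computation and general state spaces}\label{sec:comp}

Suppose $\X$ is finite and the IPM is total variation or Wasserstein. Then $\kappa(U)\le\ell$ is a system of linear bounds on differences $U(x)-U(x')$, and $\up_k$ is found by linear programming. Let $E_\ell U$ be the largest function below $U$ that satisfies these bounds. The map $E_\ell\hat T$ is a monotone $\gamma$-contraction. Its fixed point is the largest $U$ with $U\le\hat TU$ and $\kappa(U)\le\ell$. So $\lo_k$ can be approximated by value iteration and bisection on $\ell$.

Countability is needed only for Lemma~\ref{lem:bracket}(a). On general measurable spaces with measurable data, fix $\xi>0$. For $k<N$, set $\kappa_k=\varphi(w_k)+\xi$ and choose a measurable bracket with $\kappa(\lo_k),\kappa(\up_k)\le\kappa_k$. Use a constant bracket for $k=N$. The same proof gives Theorem~\ref{thm:main} with $\gamma\delta\xi$ added to $\hat\eta$ and $\eta^\star$.

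\section{Lower bounds}\label{sec:lower}

We now ask whether the change of policy, the use of history and the logarithm are necessary. Use the MDPs of Section~\ref{sec:back} with $Z_t=S_t$, and take $\M_0$ as the model. Let $d_{\mathfrak F}$ be any IPM that is a metric on the distributions over the four states. Given $w>0$ and $\theta\in(0,1/2]$, set
\[
\epsilon=\frac{w}{2H},\qquad b=(1-\theta)\gamma pw .
\]
Write $\Delta_i$ for the loss when the system is $\M_i$. For $\M_0$ the model is exact, so \eqref{eq:main1} requires $\Delta_0\le\tau$. For $\M_1$ we have $V^\star=0$, so $w^\star=2H\eta^\star=w$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $p=1$, then $\Delta_1(\hat\pi)=(1-\theta)\gamma Hw$.
\item[(b)] Let $p=1$ and $\theta=1/2$. Every Markov policy, possibly randomised and time-varying, with $\Delta_0\le\tau$ has
\[
\Delta_1\ge H\bigl(\gamma^2w/4-\tau\bigr).
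\]
The same holds for every history-dependent policy whose continuation after each history, without reinitialising its memory, loses at most $\tau$ in $\M_0$.
\item[(c)] Let $p=\theta=\alpha\le1/8$, and suppose $0<\ln(\alpha\gamma w/\tau)\le\alpha^2H-1$. Every policy with $\Delta_0\le\tau$ has
\[
\Delta_1\ge(1-4\alpha)\,w\ln\frac{\alpha\gamma w}{\tau}.
\]
This holds even if the policy observes its rewards.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}, together with a variant in which the rewards are exact.

Letting $\theta\to0$ in part~(a) shows that \eqref{eq:old2} is tight for $\hat\pi$ up to a factor $\gamma$. Now let $w^\star/\tau\to\infty$ with $\ln(w^\star/\tau)=o(H)$, and let $\alpha\to0$ slowly. Part~(c) and \eqref{eq:main2} then agree to first order. Among planners that lose at most $\tau$ on exact models, the best possible guarantee in terms of $\eta^\star$ is therefore
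\[
(2+o(1))\,H\eta^\star\ln\frac{H\eta^\star}{\tau}.
\]
By part~(b), the worst-case loss is of order $H^2\eta^\star$ if the planner must return a Markov policy.

\section{Related Work}\label{sec:related}

We know of no earlier result that gives a loss nearly linear in $H\eta^\star$ from the model and the IPM alone, or that establishes the trade-off in Theorem~\ref{thm:lower}(c).

\subsection{AIS and model approximation}
IPM bounds for value functions go back to M\"uller~\cite{Muller}. The AIS framework is due to Subramanian et al.~\cite{AIS}, and our setting is that of~\cite{PMP}. Later work treats weighted norms~\cite{BMNO}, Wasserstein errors and learning~\cite{ZSY}, and certainty equivalence under partial observation~\cite{BMNO2}. These papers analyse policies that are optimal for an approximate model. The extra factor of $H$ for such policies resembles the classical loss of acting greedily on an approximate value function~\cite{SY}. Zheng et al.~\cite{Zheng} study how a Lipschitz constraint on the value function trades regression error against model error. The function $\varphi$ expresses a similar trade-off.

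\subsection{Robust planning and the horizon}
Proposition~\ref{prop} uses robust dynamic programming~\cite{Iyengar}. Petrik and Subramanian~\cite{RAAM} showed that robustness saves a factor of $H$ in state aggregation. Neufeld and Sester~\cite{NS} bound the gap between the true and robust values using the Lipschitz constants of the true MDP, provided that the chosen Wasserstein ball contains the true kernel. For aggregation, Van Roy~\cite{VanRoy} and Russo~\cite{Russo} save the same factor by using state distributions generated by the true system. Scherrer and Lesner~\cite{SL} save it in approximate dynamic programming with non-stationary policies. Theorem~\ref{thm:lower}(b) shows that non-stationarity is not enough here.

\subsection{Adaptation to an unknown error}
Checking a candidate against all smoother candidates is the idea of Lepskii's method~\cite{Lepski}. Paying a logarithm for a very small loss in one distinguished case is familiar from parameter-free online learning~\cite{SM}. Li et al.~\cite{Li} use temporal-difference errors along a trajectory to move between untrusted advice and a given trusted baseline. Engelen et al.~\cite{Engelen} select online from a portfolio of policies built for a given uncertainty set. Our policy receives neither a baseline nor an uncertainty set.

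\section{Conclusion and future work}\label{sec:end}

An agent can follow a learnt AIS model and still protect itself against errors of unknown size. Memory reduces the price of not knowing the error from a factor of $H$ to a logarithm, and no policy does better in the worst case. It remains to reduce the second constant in \eqref{eq:main2}, and to learn the brackets with function approximation. It would also be useful to replace the worst-case errors $\epsilon$ and $\delta$ by the average errors that training controls.

\appendix
\section*{Appendix}

Expectations refer to the true system, and $\F_t=\sigma(X_{1:t},A_{1:t})$. Write $\hat r_t=\hat r(Z_t,A_t)$. By \eqref{eq:ipm} and the definition of an AIS approximator, every bounded $U$ satisfies
\begin{equation}\label{eq:step}
\bigl|\hat Q_U(Z_t,A_t)-\hat r_t-\gamma\,\E[U(X_{t+1})\mid\F_t]\bigr|\le\gamma\delta\,\kappa(U).
\end{equation}

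\section{Proof for Lemma~\ref{lem:bracket}}\label{app:bracket}

(a) The pair $(\hat V,\hat V)$ is a bracket of every width. Brackets of width $w$ are uniformly bounded and $\X$ is countable, so a minimising sequence has a pointwise convergent subsequence. Its limit is a bracket, by dominated convergence and finiteness of $\mathcal A$. The limit attains the infimum because $\kappa$ is lower semicontinuous.

(b) A bracket of width $w$ is also a bracket of any larger width. The only bracket of width $0$ is $(\hat V,\hat V)$. The constants $(H\inf\hat r,H\sup\hat r)$ form a bracket of width $H\spn(\hat r)$.

(c) For $(s,z)\in\X$, the number $\hat Q_{V^\star}(z,a)$ differs from $r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\star(s')$ by at most $\eta^\star$. Maximising over $a$ gives $|\hat TV^\star-V^\star|\le\eta^\star$. Since $1+\gamma H=H$,
\[
\hat T(V^\star+H\eta^\star)\le V^\star+H\eta^\star,\qquad \hat T(V^\star-H\eta^\star)\ge V^\star-H\eta^\star .
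\]
Hence $\hat V$ lies between these two functions, which differ by $w^\star$.

(d) Under any policy, \eqref{eq:step} gives
\[
U(X_t)\ge\hat Q_U(Z_t,A_t)\ge r(S_t,A_t)-\epsilon-\gamma\delta\kappa(U)+\gamma\E[U(X_{t+1})\mid\F_t].
\]
Multiply by $\gamma^{t-1}$, take expectations and sum over $t$. \qed

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

Fix the initial pair $x\in\X$ and a \emph{reference level} $m\in\{0\}\cup\K$ with $\kappa_m<\infty$. The reference level is used only in the analysis. Define
\[
D=H\gamma\delta\kappa_m,\qquad
R_m=\begin{cases}0&m=0,\\(\Lambda_m+\lambda/\alpha+3)\,w_m&m\ge1,\end{cases}\qquad
\Sigma=\sum_{j\in\K}w_j\ind\{K_t=j\text{ for some }t\}.
\]
The level $K_t$ is non-decreasing, and $K_{t+1}$ is $\F_t$-measurable. We use the notation $g_t^j=\gamma^{t-1}G_j(X_t,A_t)$ for all $t$. Summing geometric series gives, for $y\ge0$,
\begin{equation}\label{eq:geo}
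\sum_{i<k}w_i\le\frac{w_k}\alpha,\qquad \sum_{i:\,w_i\le y}w_i\le\frac{2y}{\alpha}.
\end{equation}

\subsection{Bounding the loss by the levels visited}

Let $W_t=\up_m$ if $K_t<m$, and $W_t=\lo_{K_t}$ if $K_t\ge m$. Then $W_1=\up_m$, also when $m=0$, and $\kappa(W_t)\le\kappa_m$. Put $F_t=\gamma^{t-1}W_t(X_t)$ and
\[
\beta_t=g^m_t\ind\{K_t<m\}+w_m\ind\{K_t<m\le K_{t+1}\}+w_{K_{t+1}}\ind\{K_{t+1}\ne K_t\}.
\]

\begin{lemma}\label{lem:loss}
For every $t$ and $n$,
\begin{align}
F_t&\le\gamma^{t-1}\hat r_t+\gamma^t\delta\kappa_m+\beta_t+\E[F_{t+1}\mid\F_t],\label{eq:F}\\
\sum_{t\le n}\beta_t&\le R_m+\sum_{t\le n}w_{K_{t+1}}\ind\{K_{t+1}\ne K_t\}.\label{eq:beta}
\end{align}
Consequently,
\begin{equation}\label{eq:value}
V^\pi(x)\ge\up_m(x)-H\epsilon-D-R_m-\E\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
W_t(X_t)\le\hat Q_{W_t}(Z_t,A_t)+G_m(X_t,A_t)\ind\{K_t<m\}.
\]
For $K_t<m$ this is the definition of $G_m$. For $K_t\ge m$ it follows from $\lo_{K_t}\le\hat T\lo_{K_t}$ and the choice of $A_t$.

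Next, $\lo_i\le\hat V\le\lo_k+w_k$ and $\up_m\le\lo_k+w_k+w_m$ for all $i,k$. So $W_t-W_{t+1}$ is everywhere at most the sum of the last two terms of $\beta_t$. Applying \eqref{eq:step} to $W_t$, and using $\gamma^t\le1$, gives \eqref{eq:F}.

For $m=0$, inequality \eqref{eq:beta} is an identity. Let $m\ge1$, and consider a time $t$ with $K_t=i<m$. The credit of $m$ is non-negative at the start of step $t$, since otherwise the level would already be at least $m$. Each level is entered at most once, so \eqref{eq:geo} gives
\[
\sum_{t'<t}g^m_{t'}\le\Lambda_mw_m+\lambda\sum_{k<m}w_k\le(\Lambda_m+\lambda/\alpha)w_m .
\]
Moreover, $\hat Q_{\up_m}(Z_t,A_t)\ge\hat Q_{\lo_i}(Z_t,A_t)\ge\lo_i(X_t)$. Hence $g^m_t\le(\up_m-\lo_i)(X_t)\le2w_m$. The second term of $\beta_t$ is non-zero at most once. This proves \eqref{eq:beta}.

Finally, take expectations in \eqref{eq:F} and sum over $t$. Use $F_t\to0$ uniformly, $\hat r_t\le r(S_t,A_t)+\epsilon$ and $\sum_t\gamma^t\delta\kappa_m=D$. Together with \eqref{eq:beta}, this gives \eqref{eq:value}.
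\end{proof}

\subsection{Bounding the levels visited}

The next lemma is a version of the classical exponential bound for bounded potentials, known as Khas'minskii's lemma.

\begin{lemma}\label{lem:tail}
Let $Y_t,g_t,e_t$ be bounded adapted processes with $g_t,e_t\ge0$, $Y_t\ge u>0$, $Y_1\le v$ and
\[
\E[Y_{t+1}\mid\F_t]\le Y_t-g_t+e_t .
\]
The probability that, for some $n$,
\[
\max_{t\le n}Y_t\le v,\qquad\sum_{t\le n}g_t\ge B,\qquad\sum_{t\le n}e_t\le C
\]
is at most $(v/u)\exp(C/u-B/v)$.
\end{lemma}

\begin{proof}
Since $1-y\le e^{-y}$, the process $M_n=Y_n\exp\bigl(\sum_{t<n}(g_t-e_t)/Y_t\bigr)$ is a non-negative supermartingale, and $M_1\le v$. On the stated event, $M_{n+1}\ge u\exp(B/v-C/u)$. Apply Ville's inequality $\mathbb P(\sup_nM_n\ge y)\le\E M_1/y$.
\end{proof}

Call $j\in\K$ \emph{large} if $w_j\ge\max\{w_m/\alpha^2,\alpha D/10\}$, and \emph{small} otherwise.

\begin{lemma}\label{lem:levels}
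$\displaystyle\E\Sigma\le\tau+2\sum_{j\text{ small}}w_j\le\tau+\frac{4w_m}{\alpha^3}+\frac{2D}5$.
\end{lemma}

\begin{proof}
The second inequality follows from \eqref{eq:geo}. For the first, fix a large $j$. Then $j>m$, $\kappa_j\le\kappa_m$, $w_m\le\alpha^2w_j$ and $D\le10w_j/\alpha$. The definition of $G_j$ and \eqref{eq:step} give
\[
\gamma^{t-1}\up_j(X_t)\ge\gamma^{t-1}\hat r_t+g^j_t-\gamma^t\delta\kappa_m+\E[\gamma^t\up_j(X_{t+1})\mid\F_t].
\]
Subtract \eqref{eq:F}. The rewards cancel, and $Y_t=\gamma^{t-1}(\up_j-W_t)(X_t)$ satisfies
\begin{equation}\label{eq:drift}
\E[Y_{t+1}\mid\F_t]\le Y_t-g^j_t+e_t,\qquad e_t=\beta_t+2\gamma^t\delta\kappa_m .
\end{equation}
Comparing both functions with $\hat V$ shows that
\begin{equation}\label{eq:range}
-w_m\le Y_t\le w_j+w_{K_t},\qquad\text{and}\qquad Y_t\ge0\ \text{ if }K_t\ge m .
\end{equation}
Suppose that level $j$ is entered at step $n$ from level $i$, that is, $K_n=i<j=K_{n+1}$. We distinguish two cases.

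\paragraph{Entry from a distant level: $w_i\le\alpha w_j$.}
Let $q_j$ be the probability that $j$ is entered from any such level. On this event the credit of $j$ has become negative, so $\sum_{t\le n}g^j_t\ge\Lambda_jw_j=:B$. By \eqref{eq:beta} and \eqref{eq:geo},
\[
\sum_{t\le n}e_t\le R_m+\frac{2w_j}\alpha+2D\le R_m+\frac{22w_j}{\alpha}=:C .
\]
By \eqref{eq:drift} and \eqref{eq:range}, Lemma~\ref{lem:tail} applies to $Y_t+2\alpha w_j$ with $u=\alpha w_j$ and $v=(1+3\alpha)w_j$. Since $R_m\le(\Lambda_j+\lambda/\alpha+3)\alpha^2w_j$,
\[
\frac Cu\le\alpha\Lambda_j+\lambda+3\alpha+\frac{22}{\alpha^2}\le\alpha\Lambda_j+\frac{95}{\alpha^2},
\qquad \frac Bv\ge(1-3\alpha)\Lambda_j .
\]
The definition of $\Lambda_j$ now gives $q_j\le(2/\alpha)e^{-5/\alpha^2}(\tau/w_j)^{1+\alpha}$. Also
\[
\sum_{j\ge1}(1+\alpha)^{-\alpha j}\le\frac1{\alpha\ln(1+\alpha)}\le\frac2{\alpha^2}.
\]
Therefore
\begin{equation}\label{eq:far}
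\sum_{j\text{ large}}q_jw_j\le\frac4{\alpha^3}e^{-5/\alpha^2}\tau\le\frac\tau2 .
\end{equation}

\paragraph{Entry from a nearby level: $\alpha w_j<w_i<w_j$.}
Fix such an $i$. Then $i>m$. Condition on $i$ being visited, and on the history up to the first time $T$ with $K_T=i$. When $i$ was selected, it was the largest level with negative credit. The credit of $j$ at the start of step $T$ is therefore at least $\lambda w_i\ge\lambda\alpha w_j$. If $j$ is entered from $i$ at step $n$, it follows that
\[
\sum_{t=T}^ng^j_t\ge\frac{72w_j}{\alpha},\qquad
\sum_{t=T}^ne_t\le w_j+2D\le\Bigl(1+\frac{20}\alpha\Bigr)w_j .
\]
Apply Lemma~\ref{lem:tail} to $(Y_t+w_j)_{t\ge T}$ with $u=w_j$ and $v=3w_j$, as \eqref{eq:range} permits. The conditional probability of entering $j$ from $i$ is at most $3e^{1-4/\alpha}$, which is at most $\alpha^2/4$ for $\alpha\le1/8$.

\paragraph{Summing over the levels.}
Let $p_i$ be the probability that level $i$ is visited, so that $\E\Sigma=\sum_{i\in\K}p_iw_i$. The two cases, \eqref{eq:far} and \eqref{eq:geo} give
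\[
\E\Sigma\le\sum_{j\text{ small}}w_j+\frac\tau2+\frac{\alpha^2}4\sum_{i\in\K}p_i\sum_{j:\,w_j<w_i/\alpha}w_j
\le\sum_{j\text{ small}}w_j+\frac\tau2+\frac12\E\Sigma .
\]
Since $\K$ is finite, $\E\Sigma<\infty$ and we may rearrange.
\end{proof}

\subsection{Proof of \eqref{eq:main1}}

We may assume $\kappa_0<\infty$. Take $m=0$, so that $H\hat\eta=H\epsilon+D$. By \eqref{eq:value},
\[
V^\pi(x)\ge\hat V(x)-H\epsilon-D-\E\Sigma .
\]
If no level is small, Lemma~\ref{lem:levels} gives $\E\Sigma\le\tau$. Lemma~\ref{lem:bracket}(d) gives $V^\star\le\hat V+H\epsilon+D$, and \eqref{eq:main1} follows.

Otherwise some $k\in\K$ has $w_k<\alpha D/10$. Since $\kappa_k\le\kappa_0/2$, Lemma~\ref{lem:bracket}(d) applied to $\up_k$ gives
\[
V^\star\le\hat V+w_k+H\epsilon+\frac D2\le\hat V+H\epsilon+\frac{3D}5 .
\]
Lemma~\ref{lem:levels} gives $\E\Sigma\le\tau+2D/5$. The loss is again at most $2H\epsilon+2D+\tau$. \qed

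\subsection{Proof of \eqref{eq:main2}}

We may assume $\rho(V^\star)<\infty$. Let $m$ be the least $k\ge1$ such that $w_k\ge w^\star$ or $k=N$. Put $\bar w=\max\{w^\star,\tau\}$. Then $w_m\le(1+\alpha)\bar w$, and $\kappa_m\le\rho(V^\star)$ by Lemma~\ref{lem:bracket}(b,c).

If $m\notin\K$, then $\kappa_0<2\kappa_m\le2\rho(V^\star)$. So \eqref{eq:main1} gives $\Delta(\pi)\le2w^\star+\tau$, which implies \eqref{eq:main2}.

If $m\in\K$, take it as the reference level. Lemma~\ref{lem:bracket}(d) gives $V^\star\le\up_m+H\epsilon+D$. Combining this with \eqref{eq:value} and Lemma~\ref{lem:levels},
\[
\Delta(\pi)\le2H\epsilon+\frac{12}5D+\tau+R_m+\frac{4w_m}{\alpha^3}
\le3\bar w+\Bigl(\Lambda_m+\frac{76}{\alpha^3}+3\Bigr)w_m .
\]
Since $\ln(w_m/\tau)\le\alpha+\ln_+(w^\star/\tau)$ and $\alpha\le1/8$,
\[
\Lambda_m\le\frac{1+\alpha}{1-4\alpha}\ln_+\frac{w^\star}\tau+1+\frac{25}{\alpha^3}.
\]
The logarithm vanishes unless $\bar w=w^\star$. Hence
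\[
\Delta(\pi)\le\frac{(1+\alpha)^2}{1-4\alpha}\,w^\star\ln_+\frac{w^\star}\tau
+\Bigl(3+\frac98\Bigl(4+\frac{101}{\alpha^3}\Bigr)\Bigr)\bar w .
\]
For $\alpha\le1/8$, the first coefficient is at most $1+13\alpha$, because $53\alpha^2\le7\alpha$. The second is at most $115\alpha^{-3}$. \qed

\section{Proofs for Corollary~\ref{cor} and Proposition~\ref{prop}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
The right side of \eqref{eq:main2} is non-decreasing in $w^\star$, so it suffices to bound $\rho(V^\star)$. Parts 1 and 3 follow from the bounds stated after \eqref{eq:ipm}. Part 2 is the standard Lipschitz estimate~\cite{Hinderer}. The true Bellman operator maps bounded $L$-Lipschitz functions to $(L_r+\gamma L_PL)$-Lipschitz functions. Its iterates from $0$, and their limit $V^\star$, are therefore $L_r/(1-\gamma L_P)$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
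Define
\[
T^{\rm rob}U(s,z)=\max_a\Bigl\{\hat r(z,a)+\gamma\inf_{\nu:\,d_{\mathfrak F}(\nu,\hat P(\cdot\mid z,a))\le\delta}\nu U_{z,a}\Bigr\}.
\]
This is a monotone $\gamma$-contraction. Let $V^{\rm rob}$ be its fixed point, and let $\pi$ play a maximising action. The true transition law lies in the ball, so
\[
V^{\rm rob}(X_t)\le r(S_t,A_t)+\epsilon+\gamma\E[V^{\rm rob}(X_{t+1})\mid\F_t].
\]
Thus $V^\pi\ge V^{\rm rob}-H\epsilon$. If $U\le\hat TU$, then $T^{\rm rob}U\ge U-\gamma\delta\kappa(U)$, and iterating gives $V^{\rm rob}\ge U-H\gamma\delta\kappa(U)$.

The choice $U=V^\star-H\eta^\star$ is allowed by Lemma~\ref{lem:bracket}(c), and gives $\Delta\le2H\eta^\star$. The choice $U=\hat V$, together with Lemma~\ref{lem:bracket}(d), gives $\Delta\le2H\hat\eta$.
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

In any MDP, telescoping shows that the loss of a policy equals $\E\sum_t\gamma^{t-1}[V^\star(S_t)-Q^\star(S_t,A_t)]$, where $Q^\star$ is the optimal action-value function. We call the non-negative bracketed term the \emph{gap}.

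In $\M_1$, the risky action in $c$ has gap $b$ and all other gaps are zero. In $\M_0$, the states $\pm$ have values $\pm w/2$, so the safe action in $c$ has value $-\gamma w/2$. Always playing risky has value
\[
\frac{\gamma pw/2-b}{1-\gamma+\gamma p}=-\frac{p}{1-\gamma+\gamma p}\,\gamma w\Bigl(\frac12-\theta\Bigr)\ge-\gamma w\Bigl(\frac12-\theta\Bigr).
\]
Hence the safe action has gap at least $\theta\gamma w$ in $\M_0$.

\paragraph{Part (a).}
The greedy policy always plays risky in $c$. Its largest loss in $\M_1$ is from $c$, and equals $Hb$.

\paragraph{Part (b).}
Here $b=\theta\gamma w=\gamma w/2$. Let $u_t$ be the probability that the Markov policy plays safe in state $c$ at time $t$, and start from $o$. In $\M_0$ we have $\mathbb P(S_t=c)=(1-\gamma)\gamma^{t-2}$ for $t\ge2$. Thus $\Delta_0\le\tau$ implies $b\sum_{t\ge2}\gamma^{2t-3}u_t\le H\tau$. In $\M_1$ we have $S_t=c$ for all $t\ge2$, so
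\[
\Delta_1\ge b\sum_{t\ge2}\gamma^{t-1}(1-u_t)\ge b\sum_{t\ge2}\gamma^{2t-3}(1-u_t)
\ge\frac{b\gamma}{1-\gamma^2}-H\tau\ge H\Bigl(\frac{\gamma^2w}4-\tau\Bigr).
\]
Now suppose that a policy loses at most $\tau$ in $\M_0$ after every history. Then it plays safe with probability at most $\tau/b$ after every history ending in $c$. Starting from $c$ in $\M_1$, it loses at least $H(b-\tau)$, which exceeds the stated bound.

\paragraph{Part (c).}
Start from $c$. In $\M_1$, let $J\in\{0,1,\dots,\infty\}$ be the number of risky actions before the first safe action. As long as the state is $c$, the two systems produce the same observations and rewards. So in $\M_0$, the policy first plays safe in $c$ at time $n+1$ with probability $(1-\alpha)^n\mathbb P_1(J=n)$. With $\ell=\ln(\alpha\gamma w/\tau)$, the condition $\Delta_0\le\tau$ gives
\[
\E_1\bigl[(\gamma(1-\alpha))^J\bigr]\le e^{-\ell}.
\]
Let $\zeta=\ln\gamma/\ln(\gamma(1-\alpha))\in(0,1)$. Jensen's inequality gives $\E_1\gamma^J\le e^{-\zeta\ell}$. Using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
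\[
\Delta_1\ge Hb\,(1-\E_1\gamma^J)\ge\frac{Hb\,\ell}{1/\zeta+\ell}.
\]
Now $\ln(1/\gamma)\ge1/H$, $\ln(1/(1-\alpha))\le\alpha/(1-\alpha)$ and $1+\ell\le\alpha^2H$. Hence
\[
\frac1\zeta+\ell\le1+\ell+\frac{H\alpha}{1-\alpha}\le\frac{H\alpha}{(1-\alpha)^2}.
\]
Since $b=(1-\alpha)\alpha\gamma w$, we obtain $\Delta_1\ge(1-\alpha)^3\gamma w\ell$. Finally, $\alpha^2H\ge1$ gives $\gamma\ge1-\alpha$, so $\Delta_1\ge(1-4\alpha)w\ell$. \qed

\paragraph{A variant with exact rewards.}
For the Wasserstein distance, the same bounds arise from transition error alone. Fix $L>0$ and $\delta\in(0,1]$. Add to both MDPs two absorbing states $\oplus,\ominus$ with rewards $\pm L/H$. Place the four old states at mutual distance $\delta$ and at distance $1$ from each new state. Place the new states at distance $2$ from each other. In $\M_0$, give the states $\pm$ zero reward, and let each move to the new state of the same sign with probability $\delta$ and otherwise stay.

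Then $\M_0$ is a $(0,\delta)$-AIS approximator for $\M_1$, whose optimal value function has Lipschitz constant $L$. Thus $w^\star=2H\gamma\delta L$. The values of $\pm$ in $\M_0$ are $\pm w/2$ with $w=w^\star/(1+\gamma\delta H)$. The proof above applies with this $w$, and $w/w^\star\to1$ as $\delta\to0$.

\end{document}
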